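# Finding Near-Optimal Options for Planning in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jinnai et al. (2019) asked which $k$ options make value iteration converge fastest. They gave good approximation algorithms for deterministic MDPs and strong hardness results for stochastic ones. We show that the stochastic problem can be approximated well once the MDP's margin (its smallest action gap or initial error) is at least twice the target accuracy $\epsilon$. Our algorithm uses at most $k$ options and is within a factor $O(\log(E/\epsilon))$ of the best number of iterations, where $E$ is the largest initial error. The factor is independent of the number of states, of $k$, and of the discount. Unless P = NP, it is optimal up to a constant, and no polynomial factor is possible when the margin drops below $\epsilon$. We also trade extra options for fewer iterations. The main ingredient is a constant-factor algorithm for choosing $k$ states of an arbitrary Markov chain to minimize the worst-case expected hitting time.

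## 1. Introduction

An option (Sutton et al., 1999) lets a planner propagate value over many time steps in one backup. Jinnai et al. (2019) turned the choice of options into two optimization problems. MIMO asks for $k$ options that minimize the number of iterations of value iteration (VI). MOMI asks for the fewest options that make VI converge in $\ell$ iterations.

For deterministic MDPs, they obtained ratios $O(\log^* k)$ for MIMO and $O(\log n)$ for MOMI. For stochastic MDPs they obtained no ratio for MIMO and only the trivial $O(n)$ for MOMI, which they showed is hard to approximate within $2^{\log^{1-\eta}n}$. Their algorithms use a distance between pairs of states. As they observe, this fails under stochastic transitions, because two options may help together when neither helps alone.

Their hard instances combine randomness with ties between actions. We show that, without near-ties, arbitrary stochastic transitions admit ratios that do not depend on the size of the MDP. Let $\delta$ be the margin and let $\Lambda=\lceil\log_2(E/\epsilon)\rceil$ be the number of bits of accuracy requested. We prove that:

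1. the $k$-center problem for hitting times of an arbitrary Markov chain has a constant-factor approximation;
2. MIMO has an $O(\Lambda\,\delta/(\delta-\epsilon))$-approximation whenever $\delta>\epsilon$;
3. if $k$ options achieve $\ell$ iterations, we can find $\alpha k$ options that achieve $O(\ell\Lambda/\alpha)$ iterations, for each integer $1\le\alpha\le\log_4(2\delta/\epsilon)$;
4. unless P = NP, the factor $\Lambda$ in item 2 is necessary, and the threshold $\delta=\epsilon$ cannot be lowered.

Item 1 does not assume reversibility, which the chain of an optimal policy usually lacks. It contrasts with asymmetric $k$-center, the problem behind the deterministic algorithm, which has no constant-factor approximation unless P = NP (Chuzhoy et al., 2005). All our algorithms are deterministic and run in time polynomial in the binary input length.

## 2. Background

### 2.1 Markov Decision Processes and Planning

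We use the setting of Section 4 of Jinnai et al. (2019). An MDP has a set $S$ of $n\ge1$ non-goal states, an absorbing goal $g$ with zero reward, finitely many actions at each state, rewards $R\ge0$, transitions $T$, and a discount $\gamma\in(0,1]$. The optimal values $V^*$ and $Q^*$ are finite, and optimal policies reach $g$ with probability one. All data are rational.

Fix a deterministic optimal policy $\pi^*$, which can be computed in polynomial time. We assume that VI starts from $V_0\le V^*$ with $V_0(g)=0$. The usual choice $V_0=0$ qualifies.

### 2.2 Options and Value Iteration

A *point option* has one initiation state, a policy, and one termination state. Given a set $\mathcal O$ of point options, VI computes

$$V_{t+1}(s)=\max_o\Big(R_\gamma(s,o)+\sum_{s'}T_\gamma(s,o,s')V_t(s')\Big).$$

Here $o$ ranges over the actions and options available at $s$, and $R_\gamma,T_\gamma$ are its discounted reward and termination models. Write $e_t=V^*-V_t$. Let $L(\mathcal O)$ be the least $b$ such that $\|e_t\|<\epsilon$ for all $t\ge b$. All norms are $\infty$-norms.

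> **Definition 1 (MIMO and MOMI).** **Given** an MDP, $V_0$ and $\epsilon>0$: in MIMO, also given $k$, **return** $\mathcal O$ minimizing $L(\mathcal O)$ subject to $|\mathcal O|\le k$. In MOMI, also given $\ell\ge1$, **return** $\mathcal O$ minimizing $|\mathcal O|$ subject to $L(\mathcal O)\le\ell$.

> **Definition 2 (Margin).** The margin $\delta$ is the least of the numbers $V^*(s)-Q^*(s,a)$ and $e_0(s)$, over $s\in S$ and $a\ne\pi^*(s)$.

Set $E=\|e_0\|$, assume $\epsilon<E$, and let $\Lambda=\lceil\log_2(E/\epsilon)\rceil$. Taking $\epsilon$ to be at most half the action gap is the standard way to ensure that the greedy policy is optimal, so $\epsilon\le\delta/2$ is a natural regime for planning.

### 2.3 The Chain of the Optimal Policy

Let $P(s,s')=\gamma T(s,\pi^*(s),s')$ for $s,s'\in S$. This matrix is substochastic. It describes a walk that dies with the probability missing from its current row. We write $P_U$ for the principal submatrix on $U$, and we count death as leaving $U$. For $C\subseteq S$ define

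$$H(C)=\Big\|\sum_{t\ge0}P_{S\setminus C}^{\,t}\mathbf 1\Big\|,\qquad H(S)=0 .$$

This is the largest expected time, over starting states, for the walk to hit $C$ or die. Let $\mathcal O_C$ contain, for each $c\in C$, the option that follows $\pi^*$ from $c$ to $g$.

**Lemma 1.** *Let $\mathcal O$ be any set of point options. Let $C$ be the set of their initiation states in $S$, and let $U=S\setminus C$.*

1. *For all $t\ge 0$, $e_t\ge\delta P_U^t\mathbf 1$ on $U$.*
2. *If $\mathcal O=\mathcal O_C$, then $\|e_{t+1}\|\le E\|P_U^t\|$ for all $t\ge0$.*

*Proof.* Every backup is monotone, and its value on $V^*$ is at most $V^*(s)$. Hence $e_t\ge0$. Also $e_t(g)=0$. No option starts at $s\in U$, so

$$e_{t+1}(s)=\min_a\Big(V^*(s)-Q^*(s,a)+\gamma\sum_{s'}T(s,a,s')e_t(s')\Big).$$

The term for $\pi^*(s)$ equals $(Pe_t)(s)$, and every other term is at least $\delta$. Since $e_0\ge\delta$ on $S$ and $P_U^{t+1}\mathbf 1\le\mathbf 1$, part 1 follows by induction.

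With $\mathcal O_C$, the error vanishes on $C$ for $t\ge1$. On $U$ we have $e_1\le E$, and $e_{t+1}\le P_Ue_t$ for $t\ge1$. This gives part 2. ∎

**Lemma 2.** *Let $U=S\setminus C$.*

1. *For any substochastic $P$, if $\|P_U^\ell\|\le\xi<1$, then $H(C)\le\ell/(1-\xi)$.*
2. *$L(\mathcal O_C)\le1+2\Lambda H(C)$.*

*Proof.* For part 1, sum the series defining $H$ in blocks of $\ell$ terms. For part 2, let $b=\lfloor2H(C)\rfloor$. The vectors $P_U^t\mathbf 1$ are nonincreasing in $t$, so $\|P_U^b\|\le H(C)/(b+1)<1/2$. Thus $\|P_U^t\|<2^{-\Lambda}\le\epsilon/E$ for $t\ge b\Lambda$, and Lemma 1 applies. ∎

## 3. Complexity Results

We first show what an algorithm cannot achieve. All instances in this section have $\gamma=1$, $V_0=0$ and $E=1$.

**Theorem 1.**

1. *Fix $\delta_0<1/2$ and an integer $c\ge1$. With $\epsilon=1/2$ and margin at least $\delta_0$, MIMO is NP-hard to approximate within $2^{n^c}$.*
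2. *Fix an integer $\Lambda\ge4$. With $\epsilon=2^{-\Lambda}$, margin $1$ and one action per state, MIMO is NP-hard to approximate within $\Lambda/4$.*
3. *Fix $\alpha\ge1$ and $0<\eta<1$. Suppose a polynomial-time algorithm, on instances of margin $1$, returns at most $\alpha k$ options and is within a factor $\Lambda^{1-\eta}$ of the MIMO optimum for $k$ options. Then directed feedback vertex set has an $\alpha$-approximation.*

*Proof.* (1) We reduce from set cover with budget $k$, assuming that every element lies in some set. Choose a rational $\delta\in[1/3,1/2)$ with $\delta\ge\delta_0$. Make one state for each element $u$ and each set $X$, and let $N=36\cdot2^{n^c}$. The actions are as follows.

- Every state can *wait*: it earns $1/N$, moves to $g$ with probability $1/N$, and otherwise stays.
- A set $X$ can move to $g$ and earn $1-\delta$.
- For each $X\ni u$, the element $u$ has a zero-reward action that moves to $X$ with probability $1-\delta$ and to $g$ otherwise.

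Waiting is optimal, $V^*=1$ on $S$, and the margin is $\delta$. Options at the sets of a cover give $e_t\le\delta<\epsilon$ for all $t\ge2$.

Suppose instead that no option starts at some element $u$ or at any $X\ni u$. By induction, $V_t(X)\le1-\delta+t/N$ for these sets, and $V_t(u)\le(1-\delta)^2+t/N$. So $e_t(u)\ge5/9-t/N$, and $L>N/18=2\cdot2^{n^c}$.

Therefore, if a cover of size $k$ exists, a $2^{n^c}$-approximation leaves no such $u$. Replacing each chosen element by a set containing it gives a cover of size at most $k$.

(2) We reduce from vertex cover in graphs of maximum degree three (Garey et al., 1976). From a vertex, move to each neighbor with probability $1/4$ and otherwise to $g$. The reward is the probability of moving to $g$, so $V^*=1$ and $\delta=1$. By Lemma 1, options at a vertex cover give $L\le2$. If the initiation states miss an edge, then $e_t\ge4^{-t}$ at its endpoints, so $L>\Lambda/2$.

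(3) Given a loopless digraph on $n\ge2$ vertices, move to each out-neighbor with probability $1/n$ and otherwise to $g$, with rewards as in (2). Let $\Lambda=n^{\lceil2/\eta\rceil}$ and $\epsilon=2^{-\Lambda}$. Options at a feedback vertex set give $L\le n+1$. If the initiation states miss a cycle, then $e_t\ge n^{-t}$ on it, so $L>\Lambda/\log_2n\ge(n+1)\Lambda^{1-\eta}$. Run the algorithm for every $k$ and keep the smallest feedback vertex set it produces. ∎

Directed feedback vertex set is hard to approximate within any constant under the Unique Games Conjecture (Guruswami et al., 2008; Svensson, 2013). A recent preprint (OpenAI, 2026) gives the corresponding NP-hardness.

## 4. Approximation Algorithms

Lemmas 1 and 2 lead to the following problem.

> **Definition 3 (ChainKCenter).** **Given** a rational substochastic matrix $P$ on $S$ and an integer $k\ge0$, **return** $C\subseteq S$ minimizing $H(C)$ subject to $|C|\le k$.

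The matrix may be stochastic, reducible or nonreversible.

### 4.1 CENTER

For $q>0$, attach a *$q$-clock* to the walk. Before each transition, the clock rings and stops the walk with probability $q/(1+q)$. For $U\subseteq S$ define

$$G_U^q=\big((1+q)I-P_U\big)^{-1}=\sum_{t\ge0}(1+q)^{-t-1}P_U^t .$$

Let $h_U^q(s,v)$ be the probability that the walk from $s$ visits $v$ before it leaves $U$ or the clock rings. Visits at time zero count.

If $k\ge n$, CENTER returns $S$. Otherwise it tries the targets $\tau=1,\,1.01,\,1.01^2,\dots$ and returns the first set produced by the following steps. Throughout, $q=1/\tau$ and $q'=q/514$.

1. **Capture.** Start with $U=S$ and $Z=\emptyset$. While some $v\in U$ satisfies $G_U^{q'}(v,v)>4G_U^q(v,v)$, add $v$ to $Z$ and delete from $U$ the *basin*
$$B_v=\{s\in U:h_U^{q'}(s,v)>1/2\}.$$
Fail if $|Z|>k$. Otherwise let $k'=k-|Z|$.

2. **Concentrate.** Find nonnegative vectors $u,w$ on $U$ satisfying the following linear constraints, and fail if there are none:
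$$(I-P_U)u+w\ge\mathbf 1,\qquad u\le\tau\mathbf 1,\qquad\sum_{v\in U}w_vG_U^q(v,v)\le2\tau k'.\tag{LP}$$

3. **Round.** Apply Lemma 3 below to $U$ and $w$, with the $q'$-clock and $\theta=256\tau$. Call the resulting set $D$, and return $Z\cup D$.

Step 1 finds regions in which every good solution must place a center. Step 2 is a form of reward shaping: the potential $u$ replaces the unit cost of each step by a cost $w$ of small total weight. Step 3 chooses centers that stop the walk before it pays much of that cost. It rests on the following lemma, in which one set serves all starting states with no factor of $\log n$.

**Lemma 3 (Rounding).** *Given $U\subseteq S$, rationals $q,\theta>0$, and a rational vector $w\ge0$ on $U$, let $m=\sum_vw_vG_U^q(v,v)$. In polynomial time one can find $D\subseteq U$ with*

$$|D|\le32m/\theta\qquad\text{and}\qquad G_{U\setminus D}^q\,w\le\theta\mathbf 1,$$

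*where $w$ is restricted to $U\setminus D$.*

**Theorem 2.** *CENTER has the following properties:*

1. *It runs in polynomial time.*
2. *It returns a set $C$ of at most $k$ states.*
3. *$H(C)\le1600\min_{|C^*|\le k}H(C^*)$.*

Lemma 3 is proved in Appendix A and Theorem 2 in Appendix B.

The rounding lemma also bounds how many options an MDP needs, with no assumption on its margin.

**Corollary 1.** *For every rational $\tau>0$, one can find in polynomial time a set $C$ with*

$$|C|\le64\operatorname{tr}\big[(I+\tau(I-P))^{-1}\big]\qquad\text{and}\qquad H(C)\le\tau.$$

*In particular, $L(\mathcal O_C)\le1+2\Lambda\tau$.*

*Proof.* Apply Lemma 3 with $U=S$, $w=\mathbf 1$, $q=1/\tau$ and $\theta=\tau/2$. Then apply fact (F4) of Appendix A, and Lemma 2. ∎

### 4.2 S-MIMO

The algorithm for MIMO in stochastic MDPs has three steps.

1. Compute $\pi^*$ and its chain $P$.
2. Run CENTER on $(P,k)$ to obtain $C$.
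3. Return $\mathcal O_C$.

**Theorem 3.** *Suppose $\delta>\epsilon$, and let $\ell^*$ be the MIMO optimum over all sets of at most $k$ point options. S-MIMO runs in polynomial time, returns at most $k$ options, and achieves*

$$L(\mathcal O_C)\le1+3200\,\frac{\delta}{\delta-\epsilon}\,\Lambda\,\ell^*.$$

*Proof.* Let $C^*$ be the set of initiation states in $S$ of an optimal solution. Lemma 1 gives $\|P_{S\setminus C^*}^{\ell^*}\|<\epsilon/\delta$. By Lemma 2, $H(C^*)\le\ell^*\delta/(\delta-\epsilon)$. Now apply Theorem 2 and the second part of Lemma 2. ∎

Since $\ell^*\ge1$, this is a multiplicative guarantee. Together with Theorem 1, it shows that the best polynomial-time ratio for $\delta\ge2\epsilon$ is $\Theta(\Lambda)$ unless P = NP.

A standard isolation argument shows that noisy rewards give an inverse-polynomial margin.

**Proposition 1.** *Suppose that every policy reaches $g$ with probability one, that $V_0=0$, and that there are at most $A$ actions per state. Let the rewards at non-goal states be independent and nonnegative, with densities at most $\phi$. Then $\Pr[\delta\le\eta]\le2nA\phi\eta$.*

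*Proof.* Fix an action $a$ at a state $s$ that has another action. Let $V'$ be the optimal value when $a$ is removed from $s$. It does not depend on $R(s,a)$. If $a\ne\pi^*(s)$, then $V^*=V'$, so the gap of $a$ is

$$V'(s)-R(s,a)-\gamma\sum_{s'}T(s,a,s')V'(s').$$

This expression lies in $[0,\eta]$ with probability at most $\phi\eta$. Also, at every state $e_0(s)\ge R(s,a)$ for any fixed action $a$, so $\Pr[e_0(s)\le\eta]\le\phi\eta$. Take a union bound. ∎

### 4.3 S-MOMI

The factor $\Lambda$ arises because $H$ measures the time needed to halve the error, and the error must be halved $\Lambda$ times. Extra options can reduce this factor. We call CENTER $\alpha$ times, reweighting the chain after each call to emphasize the trajectories that survive.

Given $\ell$ and $\alpha$, let $J=3200\ell$ and $r=1-1/(4J)$. S-MOMI tries $k=0,1,\dots,n$ until the following procedure succeeds.

1. Set $S_0=S$ and $\tilde P_0=P$. Perform steps 2–4 for $j=0,\dots,\alpha-1$.
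2. Run CENTER on $(\tilde P_j,k)$ to obtain $C_j$. Fail if $H(C_j)>J$ in the chain $\tilde P_j$.
3. Let $S_{j+1}=S_j\setminus C_j$. For $s\in S_{j+1}$, let $z(s)$ be the expected time to leave $S_{j+1}$ under $\tilde P_j$, and set $y(s)=1+\lceil2z(s)\rceil/(2J)$.
4. For $s,s'\in S_{j+1}$, set $\tilde P_{j+1}(s,s')=\tilde P_j(s,s')\,y(s')/(r\,y(s))$.
5. Return $\mathcal O_C$, where $C=\bigcup_jC_j$.

**Theorem 4.** *Let $\alpha$ be an integer with $1\le\alpha\le\log_4(2\delta/\epsilon)$, and let $k^*$ be the MOMI optimum for $\ell$ iterations. S-MOMI has the following properties:*

1. *It runs in polynomial time.*
2. *It returns at most $\alpha k^*$ options.*
3. *$L(\mathcal O_C)\le2+25600\,\ell\Lambda/\alpha$.*

*Proof.* See Appendix C. ∎

Assume $\delta\ge2\epsilon$. With $\alpha=1$ we use no more options than the optimum and take $O(\ell\Lambda)$ iterations. If also $\epsilon\le\delta^2/E$, the largest permitted $\alpha$ satisfies $\Lambda/6\le\alpha\le\Lambda$. We then use at most $\Lambda k^*$ options and take $O(\ell)$ iterations.

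## 5. Related Work

Jinnai et al. (2019) introduced MIMO and MOMI, observed that options may be taken to end at the goal, and connected the deterministic case to asymmetric $k$-center. We know of no earlier ratio for either problem in stochastic MDPs that is independent of both the number of states and the horizon. Mann et al. (2015) analyze how given options affect the convergence of approximate VI. Wan and Sutton (2022) study the discovery of options for faster planning.

Choosing targets for a random walk has been studied through supermodularity (Clark et al., 2017; Hunt, 2018; Xia et al., 2024). Greedy arguments of this kind bound the decrease in an average hitting time, or meet a target using logarithmically more states. Theorem 2 keeps the budget and bounds the remaining hitting time from every start.

Avena and Gaudillière (2013) use random spanning forests to construct a random target whose mean hitting time is the same from every start. Its expected size is the trace in Corollary 1. Our corollary gives one set of comparable size that works for all starts simultaneously. Zhou et al. (2021) prove NP-hardness of a related eigenvalue problem on undirected graphs, and part 2 of Theorem 1 uses the same vertex-cover gadget.

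Several ingredients have earlier sources. Our capture step is modeled on the center-capturing vertices of Panigrahy and Vishwanathan (1998), also used by Archer (2001). The linear program combines equilibrium measures from classical potential theory with potential-based shaping (Ng et al., 1999). The reweighting in S-MOMI is a Doob transform. Proposition 1 follows the proof of the isolation lemma (Mulmuley et al., 1987).

## 6. Conclusions

When the margin is at least twice the target accuracy, MIMO has approximation threshold $\Theta(\log(E/\epsilon))$ for arbitrary stochastic transitions. When the margin is below the target accuracy, it has no useful worst-case approximation.

The results have limits. Like the algorithms of Jinnai et al., ours solve the MDP first, so they serve to benchmark option discovery and do not speed up a single solve. Our guarantee for MOMI relaxes the iteration bound. MDPs with tied optimal actions, including symmetric grids, fall outside Theorems 3 and 4. The constants are large, and we have not optimized them.

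## References

- Archer, A. (2001). Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. *IPCO*.
- Avena, L., and Gaudillière, A. (2013). Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723.
- Chuzhoy, J., Guha, S., Halperin, E., Khanna, S., Kortsarz, G., Krauthgamer, R., and Naor, J. (2005). Asymmetric $k$-center is $\log^*n$-hard to approximate. *JACM*.
- Clark, A., Alomair, B., Bushnell, L., and Poovendran, R. (2017). On the structure and computation of random walk times in finite graphs. arXiv:1709.01633.
- Garey, M., Johnson, D., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*.
- Guruswami, V., Manokaran, R., and Raghavendra, P. (2008). Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. *FOCS*.
- Hunt, F. (2018). Using first hitting times to find sets that maximize the convergence rate to consensus. arXiv:1812.08881.
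- Jinnai, Y., Abel, D., Hershkowitz, D. E., Littman, M., and Konidaris, G. (2019). Finding options that minimize planning time. *ICML*. arXiv:1810.07311.
- Mann, T., Mannor, S., and Precup, D. (2015). Approximate value iteration with temporally extended actions. *JAIR*.
- Mulmuley, K., Vazirani, U., and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- Ng, A., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- OpenAI (2026). Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.
- Panigrahy, R., and Vishwanathan, S. (1998). An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms*.
- Sutton, R., Precup, D., and Singh, S. (1999). Between MDPs and semi-MDPs. *Artificial Intelligence*.
- Svensson, O. (2013). Hardness of vertex deletion and project scheduling. *Theory of Computing*.
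- Wan, Y., and Sutton, R. (2022). Toward discovering options that achieve faster planning. arXiv:2205.12515.
- Xia, H., Xu, W., Zhang, Z., and Zhang, Z. (2024). Means of hitting times for random walks on graphs. arXiv:2412.11160.
- Zhou, X., Wang, R., Li, W., and Zhang, Z. (2021). Maximizing the smallest eigenvalue of grounded Laplacian matrix. arXiv:2110.12576.

## A. Appendix: The Rounding Lemma

The quantity $(1+q)G_U^q(s,v)$ is the expected number of visits to $v$ before the walk from $s$ leaves $U$ or the clock rings. We use four standard facts.

- **(F1)** If $W\subseteq U$, then $0\le G_W^q\le G_U^q$ entrywise on $W\times W$.
- **(F2)** $G_U^q(s,v)=h_U^q(s,v)\,G_U^q(v,v)$.
- **(F3)** $q(G_U^q\mathbf 1)(s)$ is the probability that the clock rings before the walk from $s$ leaves $U$.
- **(F4)** If $G_U^q\mathbf 1\le a\mathbf 1$ and $qa<1$, then $H(S\setminus U)\le a/(1-qa)$.

The first three follow from the interpretation above and the Markov property. For (F4), the vector $z=G_U^q\mathbf 1\ge0$ satisfies $(I-P_U)z=\mathbf 1-qz\ge(1-qa)\mathbf 1$. Multiplying by $P_U^t$ and summing over $t<N$ gives $(1-qa)\sum_{t<N}P_U^t\mathbf 1\le z\le a\mathbf 1$ for every $N$.

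*Proof of Lemma 3.* Give each $v\in U$ the *mass* $x_v=w_vG_U^q(v,v)$, so that the total mass is $x(U)=m$. For $W\subseteq U$ define

$$f_W(s)=\sum_{v\in W}h_W^q(s,v)\,x_v\quad(s\in W),\qquad f_W(s)=0\quad(s\notin W).$$

This is the expected mass of the *distinct* states visited before the walk leaves $W$ or the clock rings. By (F1) and (F2), $G_W^qw\le f_W$ on $W$. It therefore suffices to find $D$ of the stated size with $f_{U\setminus D}\le\theta$.

**A bound on average.** Fix $W\subseteq U$ of mass $\mu>0$. For $Y\subseteq W$, let

$$F(Y)=\frac1\mu\sum_{s\in W}x_sf_{W\setminus Y}(s).$$

Start with $Y=\emptyset$ and repeatedly add the state that decreases $F$ most, stopping early if $F=0$. We claim that after $t$ steps,

$$F(Y)\le\frac{2\mu}{t+2}.\tag{1}$$

To prove this, start the walk at $s\in W$ with probability $x_s/\mu$. Let $v_1,\dots,v_b$ be the distinct states visited before it leaves $W\setminus Y$ or the clock rings, in order of first visit. Let $X$ be their total mass, so that $\mathbb EX=F(Y)$.

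Adding $v_i$ to $Y$ decreases $X$ by $\sum_{j\ge i}x_{v_j}$. If we add an independent state $v\in W$, drawn with probability $x_v/\mu$, the expected decrease for this trajectory is

$$\frac1\mu\sum_ix_{v_i}\sum_{j\ge i}x_{v_j}\ge\frac{X^2}{2\mu}.$$

Since $\mathbb EX^2\ge F(Y)^2$, the best state decreases $F$ by at least $F^2/(2\mu)$. While $F$ remains positive, each step therefore increases $1/F$ by at least $1/(2\mu)$. As $F(\emptyset)\le\mu$, inequality (1) follows.

**Recursion on the exceptional states.** Let $W_0=U$, $\theta_i=\theta/2^{i+1}$ and $\mu_i=x(W_i)$. Round $i=0,1,\dots$ proceeds as follows.

If $\mu_i\le\theta_i$, set $D_i=W_{i+1}=\emptyset$ and stop. Otherwise run $\lfloor8\mu_i/\theta_i\rfloor$ greedy steps on $W_i$, call the result $D_i$, and set

$$W_{i+1}=\{s\in W_i\setminus D_i:f_{W_i\setminus D_i}(s)>\theta_i\}.$$

By (1), $F(D_i)\le\theta_i/4$, so Markov's inequality gives $\mu_{i+1}\le\mu_i/4$.

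Hence $\mu_i\le m4^{-i}$, and the process stops after $O(\log(2+m/\theta))$ rounds. The set $D=\bigcup_iD_i$ satisfies

$$|D|\le\sum_{i\ge0}\frac{8m4^{-i}}{\theta2^{-i-1}}=\frac{32m}\theta .$$

In every round, including the last,

$$f_{W_i\setminus D_i}(s)\le\theta_i\qquad\text{for all }s\in W_i\setminus W_{i+1}.\tag{2}$$

**A bound from every start.** We show by induction on $i$ that

$$f_{U\setminus D}(s)\le\theta_0+\dots+\theta_{i-1}\qquad\text{for all }s\in S\setminus W_i.\tag{3}$$

For $i=0$, both sides vanish. Assume (3) for $i$, and take $s\in W_i\setminus W_{i+1}$. Split the walk at the first time it leaves $W_i\setminus D_i$ or the clock rings. By (2), the expected mass visited before the split is at most $\theta_i$.

If the clock has rung, or the walk has already left $U\setminus D$, nothing further counts toward $f_{U\setminus D}(s)$. Otherwise, since $D_i\subseteq D$, the walk is at a state outside $W_i$. By the strong Markov property and (3), the expected mass of the remaining part is at most $\theta_0+\dots+\theta_{i-1}$. The mass of a union is at most the sum of the masses, so (3) holds for $i+1$.

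The last set $W_i$ is empty. Thus $f_{U\setminus D}\le\sum_i\theta_i\le\theta$ everywhere.

Finally, each round takes at most $n$ greedy steps, since every step adds a new state. By (F2), each $f_W$ can be computed exactly by inverting a principal submatrix of $(1+q)I-P$. The running time is polynomial. ∎

## B. Appendix: CENTER

Fix a target $\tau\ge1$, with $q=1/\tau$ and $q'=q/514$. We show that CENTER does not fail when the target is achievable, and that any set it returns is good.

**Lemma 4.** *If $H(C^*)\le\tau$, then $C^*$ meets every basin deleted in step 1.*

*Proof.* Let $B=B_v$, and let $U$ be the current set just before $B$ is deleted. Note that $v\in B$. Split the visits to $v$ into those before and after the walk first leaves $B$. For $s\in U\setminus B$, (F2) gives $G_U^{q'}(s,v)\le\frac12G_U^{q'}(v,v)$. Hence

$$G_U^{q'}(v,v)\le G_B^{q'}(v,v)+\tfrac12G_U^{q'}(v,v),\quad\text{so}\quad G_U^{q'}(v,v)\le2G_B^{q'}(v,v).\tag{4}$$

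Suppose $B\cap C^*=\emptyset$. Then $\|\sum_tP_B^t\|\le\tau$. By Perron–Frobenius, the spectral radius $\rho$ of $P_B$ satisfies $\rho<1$ and $1/(1-\rho)\le\tau$. Thus $\rho\le1-q$, and the series defining $G_B^z$ converges for every real $z>-q$.

Let $a_j$ be the probability that the walk from $v$, with no clock, first returns to $v$ at step $j$ without having left $B$. The renewal identity gives

$$\psi(z):=\frac1{G_B^z(v,v)}=1+z-\sum_{j\ge1}a_j(1+z)^{1-j}.$$

So $\psi$ is positive and concave on $(-q,\infty)$. The point $q'$ is the midpoint of $q$ and $2q'-q$, both of which lie in this interval. Hence $\psi(q')\ge\psi(q)/2$. Together with (4) and (F1), this gives

$$G_U^{q'}(v,v)\le2G_B^{q'}(v,v)\le4G_B^q(v,v)\le4G_U^q(v,v),$$

contradicting the choice of $v$. ∎

From now on, $U$ denotes the set left at the end of step 1.

**Lemma 5.** *If $|C^*|\le k$ and $H(C^*)\le\tau$, then CENTER does not fail at target $\tau$.*

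*Proof.* The basins are pairwise disjoint and lie outside $U$. By Lemma 4, $|Z|\le k$, and $K=C^*\cap U$ has at most $k'$ elements. It remains to solve (LP).

Let $W=U\setminus K$. Define

$$u=\sum_{t\ge0}P_W^t\mathbf 1\ \text{ on }W,\qquad u=0\ \text{ on }K,$$
$$w=0\ \text{ on }W,\qquad w_c=1+(P_Uu)(c)\ \text{ for }c\in K.$$

Then $(I-P_U)u+w=\mathbf 1$. Also $u\le\tau\mathbf 1$, because $W$ avoids $C^*$.

For the last constraint, let $p=qG_W^q\mathbf 1$ on $W$ and $p=0$ on $K$. On $W$ we have

$$\big((1+q)I-P_W\big)u=\mathbf 1+qu\le2\cdot\mathbf 1 .$$

Multiplying by $G_W^q\ge0$ gives $u\le2\tau p$, and this also holds on $K$.

Fix $c\in K$. A walk that visits $c$ before the clock rings has left $W$ before the clock rings. By (F3), $h_U^q(s,c)+p(s)\le1$ for all $s\in U$. Take the $(c,c)$ entry of $((1+q)I-P_U)G_U^q=I$ and use (F2):

$$\frac1{G_U^q(c,c)}=1+q-\sum_{s\in U}P(c,s)h_U^q(s,c)\ \ge\ q+(P_Up)(c)\ \ge\ \frac{w_c}{2\tau}.$$

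So each $c\in K$ contributes at most $2\tau$ to the sum in (LP), and the other states contribute nothing. ∎

**Lemma 6.** *If CENTER does not fail at target $\tau$, its output $C=Z\cup D$ satisfies $|C|\le k$ and $H(C)\le1542\tau$.*

*Proof.* The stopping rule of step 1 and (LP) give

$$\sum_{v\in U}w_vG_U^{q'}(v,v)\le4\sum_{v\in U}w_vG_U^q(v,v)\le8\tau k'.$$

By Lemma 3, $|D|\le32\cdot8\tau k'/(256\tau)=k'$. Hence $|C|\le k$.

Let $W=U\setminus D$, and restrict $u$ and $w$ to $W$. Since $u\ge0$, the first constraint of (LP) implies $\mathbf 1\le w+((1+q')I-P_W)u$ on $W$. Multiplying by $G_W^{q'}$ gives

$$G_W^{q'}\mathbf 1\le G_W^{q'}w+u\le257\tau\mathbf 1 .$$

By (F3), a walk from $W$ leaves $W$ before the $q'$-clock rings with probability at least $1-257/514=1/2$.

A walk outside $W$ has died, is in $D$, or is in a basin $B_v$. In the last case it visits $v\in Z$ before the clock rings with probability greater than $1/2$. So, from every start, the walk hits $C$ or dies before the clock rings with probability at least $1/4$.

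By (F3), $G_{S\setminus C}^{q'}\mathbf 1\le\frac3{4q'}\mathbf 1$. By (F4), $H(C)\le3/q'=1542\tau$. ∎

*Proof of Theorem 2.* Assume $k<n$, so the optimum $H^*$ is at least $1$. If $H^*$ is finite, Cramer's rule bounds it by $2^b$ for an explicit polynomial $b$ in the input length. It thus suffices to try the polynomially many targets up to $2^{b+1}$. If all of them fail, Lemma 5 shows that $H^*=\infty$, and CENTER returns $\emptyset$.

Otherwise, by Lemma 5, the first successful target is at most $1.01H^*$. Lemma 6 then gives $|C|\le k$ and $H(C)\le1542\cdot1.01H^*\le1600H^*$.

For each target, step 1 deletes at most $n$ basins, step 2 solves one linear program of polynomial bit length, and step 3 is polynomial by Lemma 3. ∎

## C. Appendix: S-MOMI

*Proof of Theorem 4.*

**The reweighted matrices are substochastic.** Suppose $\tilde P_j$ is substochastic and step 2 does not fail. Let $K$ be the restriction of $\tilde P_j$ to $S_{j+1}$. Then $Kz=z-\mathbf 1$ and $z\le J\mathbf 1$. Since $J$ is an integer, $1\le y\le2$. With ceilings taken entrywise,

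$$K\lceil2z\rceil\le2(z-\mathbf 1)+\mathbf 1\le\lceil2z\rceil-\mathbf 1 .$$

Therefore $Ky\le y-\frac1{2J}\mathbf 1\le ry$, which says that $\tilde P_{j+1}$ is substochastic.

By induction, $\tilde P_j=r^{-j}\Phi_j^{-1}P_{S_j}\Phi_j$ for a diagonal matrix $\Phi_j$ with diagonal entries in $[1,2^j]$. For every $W\subseteq S_j$ and $t\ge0$, it follows that

$$2^{-j}\|P_W^t\|\le r^{jt}\,\big\|\big((\tilde P_j)_W\big)^t\big\|\le2^j\|P_W^t\|.\tag{5}$$

**The procedure succeeds for $k=k^*$.** Let $C^*$ be the set of initiation states in $S$ of an optimal solution. By Lemma 1, $\|P_{S\setminus C^*}^\ell\|<\epsilon/\delta$. Also $r^\ell\ge1-\ell/(4J)\ge1/2$. For $j\le\alpha-1$ and $W=S_j\setminus C^*$, inequality (5) and the bound on $\alpha$ give

$$\big\|\big((\tilde P_j)_W\big)^\ell\big\|\le4^j\,\epsilon/\delta\le1/2 .$$

By Lemma 2, $H(C^*\cap S_j)\le2\ell$ in the chain $\tilde P_j$. By Theorem 2, $H(C_j)\le3200\ell=J$ in that chain, so step 2 does not fail. The first successful $k$ is therefore at most $k^*$, and $|C|\le\alpha k^*$.

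**The number of iterations.** After any successful run, $S\setminus C=S_\alpha$ and $\tilde P_\alpha$ is substochastic. By (5),

$$\|P_{S\setminus C}^t\|\le2^\alpha r^{\alpha t}\le2^\alpha\exp\big(-\alpha t/(4J)\big).$$

Since $\delta\le E$ and $\Lambda\ge1$, we have $\alpha\le(1+\Lambda)/2\le\Lambda$. For $t\ge8J\Lambda/\alpha$, the right side above is at most $2^\Lambda\exp(-2\Lambda)<2^{-\Lambda}\le\epsilon/E$. Lemma 1 now gives

$$L(\mathcal O_C)\le1+\lceil8J\Lambda/\alpha\rceil\le2+25600\,\ell\Lambda/\alpha .$$

**Running time.** There are at most $(n+1)\alpha$ calls to CENTER, and $\alpha\le\Lambda$ is polynomial in the input length. The number $r$ and the entries of $y$ have $O(\log J)$ bits. Each round thus adds $O(\log J)$ bits to each matrix entry, so every call has an input of polynomial size. ∎
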